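# PATTERN RECOGNITION VIA MEMBERSHIP QUERIES: LEARNING PIECEWISE-LINEAR DISCRIMINANTS IN SUBEXPONENTIAL TIME UNDER DISCRETE PRODUCT DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A union of polynomially many polyhedra in $R^n$, each given by polynomially many inequalities with arbitrary real coefficients, is shown to be learnable from membership queries, to inverse polynomial error, in time $\exp(n^{O(1/\log\log n)})$. The features are assumed independent and discrete, with each value having at least inverse polynomial probability. This includes the uniform distribution on $\{0,1\}^n$. Under the same assumptions the bound holds for multisurface discriminants, oblique decision trees and majority votes of them, all of polynomial size. The proof combines a correlation inequality for polyhedra with a general recursive learning algorithm. The rule produced need not itself be piecewise-linear.

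**1. Introduction.** Suppose that an unknown piecewise-linear discriminant divides a pattern space $\Omega\subset R^n$ into two classes, labeled by $g:\Omega\to\{-1,1\}$. We want a rule that agrees with $g$ on nearly all patterns, including those never examined. If one plane separates the classes, linear programming on a random sample provides such a rule. For the general case, Mangasarian, Setiono and Wolberg [18] gave a version of the multisurface method [17] that separates any finite sample by a sequence of planes. Their discriminant classified new cases well, but their theorems do not say when this must happen. We ask whether some procedure is guaranteed to succeed whenever the unknown discriminant has polynomially many pieces.

We work in the following model. The space $\Omega=\Omega_1\times\cdots\times\Omega_n$ carries a product distribution $\pi$ in which every value of every feature has probability at least $1/L$. The learner knows the finite sets $\Omega_i\subset R$, can sample from $\pi$, and can ask for $g(x)$ at any $x\in\Omega$. Such a request is a *membership query*. Call an intersection of at most $k$ halfspaces a *$k$-polyhedron*. We say that $g$ has *size at most $k$* if there are $k$-polyhedra $P_i$ such that

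$$g=\operatorname{sign}F,\qquad F=\sum_i c_i1_{P_i},\qquad \sum_i|c_i|\le k,\qquad |F|\ge1\ \text{ on }\Omega. \tag{1.1}$$

Unions of polyhedra, multisurface discriminants and decision trees with arbitrary linear tests all have this form (Section 4).

On uniform binary patterns, membership queries give polynomial algorithms when each test involves a single feature, both for trees [16] and for unions of conjunctions [11]. Much less is known for general planes. An arbitrary function of $k$ halfspaces can be learned to error $\varepsilon$ in time $n^{O(k^2/\varepsilon^2)}$ from random examples [15], and in time $(nk/\varepsilon)^{O(k)}$ with queries [10]. Neither bound improves on listing all patterns once $k\ge n$. A single polyhedron can be learned in time $n^{O(\varepsilon^{-2}\log k)}$ [12]. However, the terms of (1.1) are not observed separately, and each must be controlled to error well below $1/k$. Recent distribution-free algorithms take time $2^{\sqrt n(\log n)^{O(k)}}$ for functions of $k$ halfspaces [1]; see [22] for further results on compositions of halfspaces. As far as we know, no running time $\exp(n^{1-c})$ with $c>0$ has been published for multisurface discriminants of arbitrary polynomial length, even with queries and under the uniform distribution.

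Our main result is that every $g$ of size at most $k$ can be learned in our model in time $\exp(M^{O(1/\log\log M)})$, where $M=nkL/\varepsilon$ (Theorem 3.4). This is $2^{n^{o(1)}}$ when $k$, $L$ and $1/\varepsilon$ are polynomial in $n$. The proof has two parts. First, a bounded function that correlates with a polyhedron has a large average over $2\times2$ boxes, however the features are divided in two (Theorem 2.6). Second, such an inequality yields a learning algorithm for any class that is closed under fixing features (Theorem 3.3).

The second part is related to the learning of functions of small exact rank [2], and to the derivation of learning algorithms from lower-bound arguments [5,14]. It needs neither exact low rank nor the ability of the class to compute a pseudorandom generator. Rectangles have previously been used to prove lower bounds for multisurface discriminants, under the name *linear decision lists* [6].

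The queries are a substantial assumption. Every parity function is a multisurface discriminant with at most $n$ planes, and our algorithm tolerates corrupted labels for such discriminants. From random examples alone, the best algorithm we know for noisy parity takes time $2^{O(n/\log n)}$ [4].

We close with notation. The scalar product of $w$ and $x$ is $wx$. For a set $V$ of features, $\Omega_V=\prod_{i\in V}\Omega_i$. Expectations over patterns are taken under $\pi$, with $\langle f,g\rangle=E[fg]$ and $\|f\|^2=\langle f,f\rangle$. Because $\Omega$ is finite, strict inequalities can be replaced by weak ones. The whole space counts as a polyhedron. We assume $n,L\ge2$, and $C$ denotes an absolute constant that may change from place to place.

**2. Convex pattern sets.** We first treat a single polyhedron. The plan is to subdivide the pattern space at random into cubes that lie almost entirely inside or almost entirely outside it, while following a fourth-order average through the subdivision.

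Divide the features into a left and a right side, and write patterns as $(a,b)$. A *kernel* on one side is a Markov transition rule that is reversible with respect to $\pi$ and positive semidefinite as an operator. For a left kernel $K$, a right kernel $K'$ and a function $g$ with $|g|\le1$, put

$$B_g(K,K')=E\big[g(a,b)\,g(a',b)\,g(a,b')\,g(a',b')\big]. \tag{2.1}$$

Here $(a,b)$ has law $\pi$, and $a'$ and $b'$ are obtained from $a$ and $b$ by independent steps of $K$ and $K'$.

Let $N_\rho$ be the kernel that independently keeps each coordinate with probability $\rho$ and redraws it otherwise. These operators have a common orthogonal decomposition, on whose $i$th part $N_\rho$ is multiplication by $\rho^i$ [19, Chapter 8]. Write $\beta_\rho(g)=B_g(N_\rho,N_\rho)$. The quantity $\beta_0(g)$ is the usual *box average*.

LEMMA 2.1. *Let $|g|\le1$.*

*(a) $B_g(K,K')=E\,W(a,a')$, where $0\le W\le1$ and $W$ does not depend on $K$. The same holds with the sides exchanged.*

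*(b) $\beta_\rho(g)\ge(Eg)^4$.*

*(c) $\beta_\rho(g)^{t^2}\le\beta_{\rho^t}(g)$ for every real $t\ge1$.*

*Proof.* For (a), take $W(a,a')=\langle u,K'u\rangle$ with $u=g(a,\cdot)g(a',\cdot)$.

The operator $N_\rho-N_0$ is positive semidefinite. Replacing one kernel at a time therefore gives $\beta_\rho\ge\beta_0$. Two applications of the Cauchy–Schwarz inequality give $\beta_0\ge(Eg)^4$, which proves (b).

Since $\|u\|\le1$, Jensen's inequality on the spectral decomposition gives $\langle u,N_\rho u\rangle^t\le\langle u,N_{\rho^t}u\rangle$. Hence $B_g(K,N_\rho)^t\le B_g(K,N_{\rho^t})$. Applying this on each side proves (c). ■

By a *cube* we mean $\{-1,1\}^m$, $m\ge0$, with the uniform distribution. The next lemma says that fixing most coordinates usually makes a small halfspace much smaller.

LEMMA 2.2. *Let $\{x: wx>\theta\}$ occupy a fraction $\mu$ of a cube. Leave each coordinate free independently with probability $1/10$, and fix the others uniformly at random. If the halfspace occupies a fraction $\mu'$ of the resulting cube, then*

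$$E\sqrt{\mu'}\le C\mu^{3/5}. \tag{2.2}$$

*Proof.* We may assume that $\mu>0$, that $d=\ln(1/\mu)\ge320$, and that every $w_i$ is nonzero. Put $\psi(\lambda)=\sum_i\ln\cosh(\lambda w_i)$. Under the density $e^{\lambda wx-\psi(\lambda)}$, the variable $wx$ has mean $\psi'(\lambda)$ and variance $\psi''(\lambda)$. Define

$$\kappa(\lambda)=\lambda\psi'(\lambda)-\psi(\lambda)=\int_0^\lambda s\,\psi''(s)\,ds .$$

On $[0,\infty)$ the function $\psi''$ decreases and $s\ge\tanh s$. These facts give, respectively,

$$\lambda^2\psi''(\lambda)\le2\kappa(\lambda),\qquad \sum_i\tanh^2(\lambda w_i)\le2\kappa(\lambda). \tag{2.3}$$

The function $\kappa$ increases continuously from $0$ to $m\ln2$, and $m\ln 2\ge d$. Choose $\lambda<\lambda_1$ with $\kappa(\lambda)=0.7d$ and $\kappa(\lambda_1)=0.8d$.

We claim that $\psi'(\lambda)\le\theta$. If not, then

$$\lambda_1(\psi'(\lambda_1)-\theta)>\lambda_1(\psi'(\lambda_1)-\psi'(\lambda))\ge\kappa(\lambda_1)-\kappa(\lambda)=0.1d .$$

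Under the density with parameter $\lambda_1$, the variable $\lambda_1wx$ has variance at most $1.6d$. By Chebyshev's inequality it is within $0.1d$ of its mean with probability at least $1/2$. All such points belong to the halfspace, and the density at them is at most $e^{0.9d}$. Thus $\mu\ge e^{-0.9d}/2>e^{-d}$, a contradiction.

By Markov's inequality, $\mu'$ is at most the average of $e^{2\lambda(wx-\theta)}$ over the free coordinates. Take square roots and use $\cosh2s=(1+\tanh^2s)\cosh^2s$. With the claim and (2.3), this gives

$$E\sqrt{\mu'}\le e^{\psi(\lambda)-\lambda\theta}\prod_i\Big(0.9+0.1\sqrt{1+\tanh^2(\lambda w_i)}\Big)\le e^{-0.9\kappa(\lambda)}=\mu^{0.63}. \qquad ■$$

Inequalities that cut off much of the cube need different treatment. We select a few of them greedily, as the multisurface method does, and permit only moves that hardly change their values. Setting aside the largest coefficients is a familiar device [21]. Random fixing was combined with the Littlewood–Offord lemma in [13], and cubes obtained by identifying coordinates were used in [20].

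Fix a sufficiently large number $\ell$, and put

$$q=\lceil\sqrt\ell\,\rceil,\qquad R=e^{\ell^{2/3}},\qquad \nu=2e^{-\ell^4/32}.$$

PROCEDURE 2.3. *Input a cube $Q_0$ of dimension $m\le e^\ell$, with left and right coordinates, and the inequalities $w^jx\le\theta_j$ of a polyhedron.*

(i) *Start with $U=Q_0$. While some inequality is violated by at least $2^m/q$ points of $U$, select it and delete those points from $U$. At most $q$ inequalities are selected.*

(ii) *For each selected inequality $wx\le\theta$, let its head be the $\lceil\ell^4\rceil$ coordinates with largest $|w_i|$, or all coordinates if there are fewer. Let $\sigma$ be the 2-norm of its other coefficients.*

(iii) *Make each coordinate belonging to some head a singleton class. Put two other coordinates in the same class when they are on the same side and, for every selected inequality with $\sigma>0$, they have the same values of*

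$$\operatorname{sign}w_i\qquad\text{and}\qquad\big\lfloor \ell^4\ln(1+\sqrt m\,|w_i|/\sigma)\big\rfloor .$$

*Split off a singleton from each class of odd size greater than one.*

(iv) *Independently draw a uniform $x\in Q_0$ and a uniform perfect matching of each even class. Call a matched pair $\{i,i'\}$ active if $x_i\ne x_{i'}$. Let $Q'$ consist of the points obtained from $x$ by swapping the entries of any set of active pairs.*

(v) *Keep each active pair independently with probability $1/10$, and fix the others as in $x$. Output the resulting set $Q\subset Q'$.*

COMMENT. There are at most $q\lceil\ell^4\rceil+4(3\ell^5+3)^q\le R$ classes. Both $Q'$ and $Q$ are affine images of cubes, with one coordinate for each free pair. Each such coordinate inherits a side, and linear inequalities remain linear, so the procedure can be repeated on $Q$. Conditionally on $Q'$ the point $x$ is uniform in $Q'$, and likewise for $Q$. Hence averaging a function over either set and then taking expectations gives its average over $Q_0$.

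Let $\mu_j(Q)$ be the fraction of $Q$ that violates inequality $j$, and let $\Phi(Q)=\sum_j\sqrt{\mu_j(Q)}$.

LEMMA 2.4. *There is an event $\mathcal D$, determined by $Q'$, on which the polyhedron occupies at most a fraction $\nu$ of $Q'$, and such that*

$$E\big[\Phi(Q)\,1_{\text{not }\mathcal D}\big]\le\ell^{-1/40}\,\Phi(Q_0). \tag{2.4}$$

*Proof.* Consider a selected inequality $wx\le\theta$, and let $z$ be the average of $wx$ on $Q'$. If $\sigma=0$, then $wx=z$ throughout $Q'$. If $\sigma>0$, every matched pair with $|w_{i'}|\le|w_i|$ satisfies

$$|w_i-w_{i'}|\le2\ell^{-4}\big(|w_{i'}|+\sigma/\sqrt m\big).$$

The squares of these differences sum to at most $16\ell^{-8}\sigma^2$. On $Q'$, the variable $wx-z$ is the sum of the differences over active pairs, with independent uniform signs. By Hoeffding's inequality,

$$|wx-z|\le\sigma/\ell^2\quad\text{on all but a fraction }\nu\text{ of }Q'. \tag{2.5}$$

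For $\sigma>0$ we also have, on $Q_0$,

$$\Pr\big[\,|wx-\theta|\le2\sigma/\ell^2\,\big]\le C\ell^{-2}. \tag{2.6}$$

Indeed, suppose first that all head coefficients have magnitude at least $\sigma/\ell^2$. Condition on the other coordinates and use Erdős's lemma [8]: a random signed sum of $s$ numbers of magnitude at least $\alpha$ lies in a given interval of length $\alpha$ with probability $O(s^{-1/2})$. In the remaining case every coefficient outside the head has magnitude below $\sigma/\ell^2$. After conditioning on the head, the Berry–Esseen theorem shows that the distribution function of the rest of the sum is within $O(\ell^{-2})$ of a normal one with variance $\sigma^2$. This proves (2.6).

Call $Q'$ *cut* if $\sigma>0$ and $|z-\theta|\le\sigma/\ell^2$ for some selected inequality. By (2.5) and (2.6),

$$\Pr[\text{cut}]\le q(C\ell^{-2}+\nu)\le1/q .$$

Let $\mathcal D$ be the event that $Q'$ is not cut and $z>\theta$ for some selected inequality. The first assertion follows from (2.5). Call $Q'$ *clean* in the remaining case. Then all but a fraction $q\nu$ of $Q'$ lies in $U$.

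Now take any inequality $j$, selected or not, and write $\mu=\mu_j(Q_0)$. The stopping rule in (i) gives

$$E\big[\mu_j(Q')1_{\text{clean}}\big]\le\min\{\mu,\ 1/q+q\nu\}\le\min\{\mu,\ 2/q\}.$$

Step (v) is the random fixing of Lemma 2.2. By that lemma and concavity,

$$E\big[\sqrt{\mu_j(Q)}\,1_{\text{clean}}\big]\le C\min\{\mu,2/q\}^{3/5}\le C(2/q)^{1/10}\sqrt\mu .$$

By Cauchy–Schwarz, $E[\sqrt{\mu_j(Q)}\,1_{\text{cut}}]\le\sqrt{\mu/q}$. Summing over $j$ gives a factor $O(\ell^{-1/20})$, which is at most $\ell^{-1/40}$ for large $\ell$. ■

The gain in (2.4) grows with $\ell$. The argument works because the exponent lost in the next lemma does not.

LEMMA 2.5. *Put $Y=(e^\ell+1)^{12R}$ and $c=(640\cdot28)^{-2}$. For every $g:Q_0\to[-1,1]$,*

$$E\,\beta_{1/2}(g|_Q)\le Y\,\beta_{1/2}(g)^c. \tag{2.7}$$

*Proof.* The kernel $N_{1/2}$ on $Q$ swaps each kept pair with probability $1/4$, and swapping an inactive pair does nothing. The left side of (2.7) is therefore $B_g(K,K')$, where each kernel draws the matchings on its side and swaps every matched pair independently with probability $1/40$. For fixed matchings this is a product of commuting positive semidefinite operators. Hence $K$ and $K'$ are kernels.

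We compare $K$ with $N=N_{39/40}$. The *type* of a pair $(a,a')$ records, for each class, how many of its coordinates have each of the four values of $(a_i,a_i')$. There are at most $X=(e^\ell+1)^{4R}$ types. Under both kernels, the classes are independent and the law of $(a,a')$ is invariant under permutations within classes. Both laws are thus uniform on each type.

Consider a class of even size $s$. Under both kernels its four counts $s_\alpha$ have means $sp_\alpha$, where

$$(p_\alpha)=(79,1,1,79)/160 .$$

Fix values of the counts and let $\Delta=\max_\alpha|s_\alpha-sp_\alpha|$. Under $K$, given the matching, each count is a sum of $s/2$ independent variables in $[0,2]$. By Hoeffding's inequality the specified counts have probability at most $e^{-\Delta^2/s}$.

Under $N$ the counts are multinomial. By the method of types [7, Theorem 11.1.4], their probability is at least

$$(s+1)^{-4}\exp\Big(-\sum_\alpha s_\alpha\ln\frac{s_\alpha}{sp_\alpha}\Big).$$

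Since $\ln y\le y-1$, the sum in the exponent is at most $\sum_\alpha(s_\alpha-sp_\alpha)^2/(sp_\alpha)\le640\Delta^2/s$. For a singleton class, every outcome possible under $K$ has probability $79/160\ge2^{-4}$ under $N$. Multiplying over classes, we find that every type $\omega$ satisfies

$$\Pr\nolimits_K[\omega]^{640}\le X\Pr\nolimits_N[\omega].$$

Let $W_\omega\in[0,1]$ be the average on $\omega$ of the function $W$ of Lemma 2.1(a). Then

$$\big(\Pr\nolimits_K[\omega]\,W_\omega\big)^{640}\le X\Pr\nolimits_N[\omega]\,W_\omega\le X\,B_g(N,K').$$

Taking roots and summing over types gives $B_g(K,K')\le X^2B_g(N,K')^{1/640}$. The same argument on the right side then gives

$$B_g(K,K')\le X^3\beta_{39/40}(g)^{1/640^2}.$$

Finally, $(39/40)^t=1/2$ for some $1<t<28$, so Lemma 2.1(c) yields (2.7). ■

THEOREM 2.6. *Let $0<\delta<1$ and $M=\max\{16,nkL/\delta\}$, and put*

$$\tau=\exp\big(-M^{C/\ln\ln M}\big) \tag{2.8}$$

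*for a sufficiently large absolute constant $C$. For every set $V$ of features, every division of $V$ into two sides, every $k$-polyhedron $P$ and every $g:\Omega_V\to[-1,1]$,*

$$\beta_0(g)\le\tau\quad\Longrightarrow\quad|\langle g,1_P\rangle|\le\delta .$$

*Proof.* Let $\ell$ be the larger of $\ln M$ and a sufficiently large absolute constant, and let $T=\lceil120\ell/\ln\ell\rceil$.

Suppose first that the pattern space is a cube $Q_0$. Apply Procedure 2.3 repeatedly to obtain $Q_0\supset Q_1\supset\cdots\supset Q_T$, and let $\alpha$ be the fraction of $Q_T$ lying in $P$.

Conditioning on the first round in which $\mathcal D$ occurs shows that runs containing such a round contribute at most $\nu$ to $E\alpha$. On all other runs we use $1-\alpha\le\Phi(Q_T)$. Since $\Phi(Q_0)\le k\le e^\ell$, Lemma 2.4 gives

$$E\min\{\alpha,1-\alpha\}\le\nu+k\ell^{-T/40}\le\nu+e^{-2\ell}\le\delta/2 .$$

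By Lemma 2.5, concavity and $1+c+c^2+\cdots\le2$,

$$E\,\beta_{1/2}(g|_{Q_T})\le Y^2\beta_{1/2}(g)^{c^T}.$$

The average of $g1_P$ on $Q_T$ has absolute value at most $\min\{\alpha,1-\alpha\}$ plus the absolute value of the average of $g$ there. By Lemma 2.1(b) and concavity,

$$|\langle g,1_P\rangle|\le\delta/2+Y^{1/2}\beta_{1/2}(g)^{c^T/4}. \tag{2.9}$$

For a general product space we use a two-point reduction, as in [3]. Draw independent patterns $x^+$ and $x^-$, and map a sign vector $\xi$ to the pattern $(x_i^{\xi_i})_{i\in V}$. This map is affine, so $P$ pulls back to a $k$-polyhedron. A uniform $\xi$ gives a pattern with law $\pi$, and the pullback $\tilde g$ satisfies $E\beta_{1/2}(\tilde g)=\beta_{3/4}(g)$. By concavity, (2.9) therefore holds on $\Omega_V$ with $\beta_{3/4}$ in place of $\beta_{1/2}$.

Choose $t$ so that $\rho=(3/4)^t=1/(nL)$. Then $1\le t=O(\ell)$. In each coordinate, the law of a pair under $N_\rho$ has density at most $1+\rho L=1+1/n$ relative to an independent pair. By Lemma 2.1(c), and then Lemma 2.1(a) on each side,

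$$\beta_{3/4}(g)^{t^2}\le\beta_\rho(g)\le e\,\beta_0(g).$$

Consequently

$$|\langle g,1_P\rangle|\le\delta/2+Y^{1/2}\big(e\beta_0(g)\big)^{c^T/(4t^2)} .$$

Each of $\ln Y$, $\ln(2/\delta)$, $t^2$ and $c^{-T}$ is at most $e^{O(\ell/\ln\ell)}$. The last term is thus at most $\delta/2$ when $\beta_0(g)\le\tau$ and the constant in (2.8) is large enough. ■

**3. Nonconvex pattern sets.** We now construct a bounded function $h$, computable from a stored list of values of $g$, such that $g-h$ has little correlation with any given polyhedron. If $g$ has the form (1.1), this forces $h$ to be close to $g$. The algorithm never has to find the planes.

The basic step approximates a table from a few rows and columns. It is a randomized form of the Frieze–Kannan decomposition [9], kept bounded as in [23]. Predicting one corner of a box from the other three is also the idea used in [14].

Let $\eta<1$ be a power of $2$, and let $D=\eta^{-2}$. Write $[y]$ for a multiple of $\eta^2$ in $[-1,1]$ nearest to $y$, with ties broken by a fixed rule. Given $g$ with $|g|\le1$, draw independent patterns $(a_t,b_t)$ for $0\le t<D$. Set $p_0=0$ and

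$$r_t=\frac{g-p_t}{2},\qquad p_{t+1}(a,b)=\big[\,p_t(a,b)+\eta\,r_t(a,b_t)\,r_t(a_t,b)\,r_t(a_t,b_t)\,\big]. \tag{3.1}$$

Let $\mathcal Cg=p_t$ for an independent uniform $t\in\{0,\dots,D-1\}$.

LEMMA 3.1. *We have $E\beta_0\big((g-\mathcal Cg)/2\big)\le\eta$. The value $\mathcal Cg(a,b)$ can be computed in $O(D^3)$ operations from the values $g(a,b_t)$, $g(a_s,b)$ and $g(a_s,b_t)$, $0\le s,t<D$.*

*Proof.* For $|\gamma|\le1$ we have $(\gamma-[y])^2\le(\gamma-y)^2+2\eta^2$. Expanding the square in (3.1) and averaging over $(a_t,b_t)$ gives

$$E\|g-p_{t+1}\|^2\le E\|g-p_t\|^2-4\eta\,E\beta_0(r_t)+3\eta^2 .$$

Summation yields $4\eta\sum_{t<D}E\beta_0(r_t)\le1+3D\eta^2=4$, which is the first assertion.

For the second, run (3.1) on the table with rows $a,a_0,\dots,a_{D-1}$ and columns $b,b_0,\dots,b_{D-1}$. The updates use only residuals in sampled rows or columns. ■

ALGORITHM 3.2. *For a set $V$ of features, construct a random map $S_V$ on functions $\Omega_V\to[-1,1]$, and a query set $Z_V\subset\Omega_V$.*

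(0) *If $|V|=1$, let $S_Vg=g$ and $Z_V=\Omega_V$, and stop.*

(i) *Divide $V$ into sides $I$ and $J$ whose sizes differ by at most one. Independently construct $(S_I,Z_I)$ and $(S_J,Z_J)$, and make the random choices that define $\mathcal C$.*

(ii) *Define $S_Vg=g_3$, where*

$$g_1=\mathcal Cg,\qquad g_2(a,\cdot)=S_J\big(g_1(a,\cdot)\big),\qquad g_3(\cdot,b)=S_I\big(g_2(\cdot,b)\big).$$

(iii) *With $A=\{a_0,\dots,a_{D-1}\}$ and $B=\{b_0,\dots,b_{D-1}\}$, set*

$$Z_V=(Z_I\times B)\ \cup\ (A\times Z_J)\ \cup\ (A\times B).$$

COMMENT. By induction, $g_3$ depends only on the values of $g_1$ on $Z_I\times Z_J$. By Lemma 3.1, these depend only on the values of $g$ on $Z_V$. Without $\mathcal C$ the number of queries would be squared at each level. With it, that number is multiplied by $O(D)$. The set $Z_V$ does not depend on $g$.

THEOREM 3.3. *Let $0<\tau,\delta<1$. For each set $V$ of features let $\mathcal F_V$ be a family of functions $\Omega_V\to[-1,1]$, and suppose that these families are closed under fixing features. Suppose that for every division of every $V$, every $f\in\mathcal F_V$ and every $r:\Omega_V\to[-1,1]$,*

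$$\beta_0(r)\le\tau\quad\Longrightarrow\quad|\langle r,f\rangle|\le\delta. \tag{3.2}$$

*Let $\eta$ be the largest power of $2$ not exceeding $\min\{\tau\delta,1/L\}$. For every $g:\Omega\to\{-1,1\}$, the function $h=S_{\{1,\dots,n\}}g$ satisfies*

$$E\,|\langle g-h,f\rangle|\le4n\delta\qquad\text{for each }f\in\mathcal F_{\{1,\dots,n\}}. \tag{3.3}$$

*Making the queries, and evaluating $h$ at a point from the stored answers, each take time $(nL/(\tau\delta))^{O(\log^2n)}$.*

*Proof.* We prove by induction that $E|\langle g-S_Vg,f\rangle|\le4(|V|-1)\delta$ for all $g:\Omega_V\to[-1,1]$ and $f\in\mathcal F_V$. The case $|V|=1$ is immediate. Otherwise Lemma 3.1, Markov's inequality and (3.2) give

$$E|\langle g-g_1,f\rangle|\le2(\delta+\eta/\tau)\le4\delta .$$

Each row $f(a,\cdot)$ belongs to $\mathcal F_J$, and $S_J$ is independent of $g_1$. Averaging the induction hypothesis over rows gives

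$$E|\langle g_1-g_2,f\rangle|\le4(|J|-1)\delta .$$

The same argument on columns gives $E|\langle g_2-g_3,f\rangle|\le4(|I|-1)\delta$. Adding the three bounds completes the induction.

Let $z_d$ and $t_d$ bound the number of queries and the evaluation time when $|V|\le2^d$. We have $z_0\le L\le D$ and $z_d\le2Dz_{d-1}+D^2$, so $z_d\le(3D)^{d+1}$.

To evaluate $g_3(a,b)$, first tabulate $g_1$ on $Z_I\times Z_J$. Next evaluate $S_J$ at $b$ once for each row in $Z_I$. Finally evaluate $S_I$ at $a$ once. All numbers have $O(\log D)$ bits, and hence

$$t_d\le(z_{d-1}+1)\,t_{d-1}+(nDz_d)^{O(1)} .$$

At $d=\lceil\log_2n\rceil$ this gives $t_d\le(nD)^{O(\log^2n)}$. ■

We can now prove the main result.

THEOREM 3.4. *Let $\pi$ be a product distribution on $\Omega\subset R^n$ in which each feature value has probability at least $1/L$. Given $k$ and $0<\varepsilon<1$, put $M=\max\{16,nkL/\varepsilon\}$. A randomized algorithm with samples from $\pi$ and nonadaptive membership queries to $g:\Omega\to\{-1,1\}$ runs in time*

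$$\exp\big(M^{O(1/\log\log M)}\big) \tag{3.4}$$

*and outputs a rule $H:\Omega\to\{-1,1\}$ that can be evaluated in the same time without further queries. With expectation taken over the algorithm's random choices:*

*(a) If $g$ has size at most $k$ in the sense of (1.1), then $E\Pr[H\ne g]\le\varepsilon$.*

*(b) Let $g$ be arbitrary, and let $f:\Omega\to\{-1,1\}$ be constant on each cell of a partition into at most $k$ $k$-polyhedra. Then*

$$E\Pr[H\ne f]\le\Pr[g\ne f]+\varepsilon .$$

*Proof.* Indicators of $k$-polyhedra are closed under fixing features. By Theorem 2.6 they satisfy (3.2) with $\delta=\varepsilon/(4nk)$ and $\ln(1/\tau)=M^{O(1/\log\log M)}$. Theorem 3.3 therefore produces, within time (3.4), a function $h:\Omega\to[-1,1]$ such that

$$E|\langle g-h,1_P\rangle|\le\varepsilon/k\qquad\text{for each }k\text{-polyhedron }P. \tag{3.5}$$

Choose $\vartheta$ uniformly among the odd multiples of $\eta^2/2$ in $[-1,1]$, and set $H=\operatorname{sign}(h-\vartheta)$. The values of $h$ are multiples of $\eta^2$. So for either label $y$, the probability over $\vartheta$ that $H(x)\ne y$ is exactly $(1-yh(x))/2$.

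In case (a), $1-gh\ge0$ and $|F|\ge1$. Thus at every pattern

$$1-gh\le(1-gh)|F|=(g-h)F .$$

By (1.1) and (3.5), $E\langle g-h,F\rangle\le\varepsilon$, which proves (a).

In case (b), $f$ is a signed sum of at most $k$ indicators of $k$-polyhedra. Hence, by (3.5),

$$E\Pr[H\ne f]=\frac{1-\langle g,f\rangle}{2}+\frac{E\langle g-h,f\rangle}{2}\le\Pr[g\ne f]+\varepsilon. \qquad ■$$

**4. An application to the multisurface method.** The discriminant of [18] tests a pattern against successive pairs of parallel planes and stops at the first test that assigns a class. The patterns that stop at a given test form a polyhedron, described by that test and the failure of the earlier ones. A discriminant with $s$ pairs thus partitions the space into at most $2s+2$ polyhedra, each with at most $2s+2$ inequalities.

Likewise, a tree of linear tests with $s$ leaves gives a partition into at most $s$ $s$-polyhedra. So does a Euclidean nearest-neighbor rule with $s$ prototypes and ties broken in a fixed order. For a majority vote of an odd number of such rules, take $F$ in (1.1) to be their sum. For a union of possibly overlapping polyhedra, take $F=2\sum_i1_{P_i}-1$. Theorem 3.4 now gives the following.

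COROLLARY 4.1. *In the model of Theorem 3.4, suppose that $L$ and $1/\varepsilon$ are polynomial in $n$. Each of the following classes can be learned to expected error $\varepsilon$ in time $\exp(n^{O(1/\log\log n)})$, with no restriction on the coefficients of the planes:*

*(i) multisurface discriminants, oblique decision trees and nearest-neighbor rules of polynomial size;*

*(ii) majority votes of polynomially many such rules;*

*(iii) unions of polynomially many polyhedra, each with polynomially many inequalities.*

*In case (i), if the labels on a fixed set of probability $\gamma$ are corrupted arbitrarily, the expected error against the uncorrupted rule is at most $\gamma+\varepsilon$.*

The depth of the tree, and the number of times the multisurface discriminant alternates between classes, are limited only by its size.

The same proof covers some curved surfaces. On $\Omega$, linearity was used only to ensure that constraints are preserved by fixing features and become affine in the two-point reduction. Every constraint $\sum_i\phi_i(x_i)\le\theta$ has both properties. Theorem 3.4 therefore remains true with these constraints in place of halfspaces. This permits balls and their complements, as well as a different numerical coding of graded measurements in every test.

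**5. Conclusions.** For independent discrete features whose values have at least inverse polynomial probability, piecewise-linear discriminants of polynomial size can be learned from membership queries in time $2^{n^{o(1)}}$. The result concerns a classifier that can be questioned at new patterns, so it does not by itself explain the success of the multisurface method on a fixed clinical sample. The constants are large and we make no claim of practical efficiency. We have not obtained polynomial or quasipolynomial time. By Theorem 3.3, quasipolynomial time would follow from replacing (2.8) by $\tau=\exp(-(\log M)^{O(1)})$.

## REFERENCES

[1] J. Alman, S. Patel and R.A. Servedio, *Learning functions of halfspaces*, arXiv:2603.08700, 2026.

[2] A. Beimel, F. Bergadano, N.H. Bshouty, E. Kushilevitz and S. Varricchio, *Learning functions represented as multiplicity automata*, J. ACM, 47, (2000), pp. 506-530.

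[3] E. Blais, R. O'Donnell and K. Wimmer, *Polynomial regression under arbitrary product distributions*, Machine Learning, 80, (2010), pp. 273-294.

[4] A. Blum, A. Kalai and H. Wasserman, *Noise-tolerant learning, the parity problem, and the statistical query model*, J. ACM, 50, (2003), pp. 506-519.

[5] M.L. Carmosino, R. Impagliazzo, V. Kabanets and A. Kolokolova, *Learning algorithms from natural proofs*, Proc. Computational Complexity Conference, 2016.

[6] A. Chattopadhyay, M. Mahajan, N. Mande and N. Saurabh, *Lower bounds for linear decision lists*, arXiv:1901.05911, 2019.

[7] T.M. Cover and J.A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[8] P. Erdős, *On a lemma of Littlewood and Offord*, Bull. Amer. Math. Soc., 51, (1945), pp. 898-902.

[9] A. Frieze and R. Kannan, *Quick approximation to matrices and applications*, Combinatorica, 19, (1999), pp. 175-220.

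[10] P. Gopalan, A.R. Klivans and R. Meka, *Learning functions of halfspaces using prefix covers*, Proc. Conference on Learning Theory, 2012.

[11] J.C. Jackson, *An efficient membership-query algorithm for learning DNF with respect to the uniform distribution*, J. Comput. System Sci., 55, (1997), pp. 414-440.

[12] D.M. Kane, *The average sensitivity of an intersection of half spaces*, Proc. ACM Symposium on Theory of Computing, 2014.

[13] D.M. Kane and R. Williams, *Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits*, Proc. ACM Symposium on Theory of Computing, 2016.

[14] A. Karchmer, *Distributional PAC-learning from Nisan's natural proofs*, Proc. Innovations in Theoretical Computer Science, 2024.

[15] A.R. Klivans, R. O'Donnell and R.A. Servedio, *Learning intersections and thresholds of halfspaces*, J. Comput. System Sci., 68, (2004), pp. 808-840.

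[16] E. Kushilevitz and Y. Mansour, *Learning decision trees using the Fourier spectrum*, SIAM J. Comput., 22, (1993), pp. 1331-1348.

[17] O.L. Mangasarian, *Multisurface method of pattern separation*, IEEE Trans. Inform. Theory, IT-14, (1968), pp. 801-807.

[18] O.L. Mangasarian, R. Setiono and W.H. Wolberg, *Pattern recognition via linear programming: theory and application to medical diagnosis*, in Large-Scale Numerical Optimization, T.F. Coleman and Y. Li, eds., SIAM, 1990.

[19] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[20] R. Paturi, M.E. Saks and F. Zane, *Exponential lower bounds for depth three Boolean circuits*, Computational Complexity, 9, (2000), pp. 1-15.

[21] R.A. Servedio, *Every linear threshold function has a low-weight approximator*, Computational Complexity, 16, (2007), pp. 180-209.

[22] *Subexponential-time agnostic learning of halfspace compositions*, preprint, arXiv:2612.42369.

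[23] L. Trevisan, M. Tulsiani and S. Vadhan, *Regularity, boosting, and efficiently simulating every high-entropy distribution*, Proc. IEEE Conference on Computational Complexity, 2009.
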